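\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\MC}{\mathcal{M}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\expec}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\diff}{\,\mathrm{d}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{Var}

\title{Convergence of the Sparse Optimal Transport Laplacian\\ by a Single Integration by Parts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quadratically regularised optimal transport turns a point cloud into a sparse weighted graph. The main theorem of Zhang, Mordant, Matsumoto and Schiebinger states that, for a uniform sample from a manifold, the Laplacian of a first-order approximation of this graph converges in mean square to a Laplace-type operator. We give a short proof under the same hypotheses. We write the increment of the test function as a radial derivative and apply Green's formula once. The mean and the variance are then both controlled by one scalar integral, which is needed only to leading order. No expansion in normal coordinates and no local moment tensor is required. The proof also shows that the limit, as originally printed, lacks a factor depending on the dimension. We prove the theorem with the correct factor and confirm it by an exact computation on the sphere.
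\end{abstract}

\section{Introduction}

Many methods for high-dimensional data assume that the observations lie on a manifold of much lower dimension. They replace this unknown manifold by a weighted graph on the sample, and their usual justification is that the Laplacian of the graph approximates the Laplace--Beltrami operator.

\citet{zhang2023} proposed to take the weights from optimal transport with a quadratic regularisation \citep{lorenz2021}, which gives a sparse and bistochastic affinity matrix. Their main theorem (Section~2.3 of their paper; see also \citealp{mordant2022}) supplies the corresponding consistency statement. Its proof combines separate asymptotic formulas for local moments of orders one, two and four, taken or adapted from \citet{wu2018}.

We show that one integration by parts can replace all of these. Section~\ref{sec:background} recalls the operator and the existing approaches, and Section~\ref{sec:contrib} explains the idea. The results are stated in Section~\ref{sec:theory} and tested on an exactly solvable example in Section~\ref{sec:sphere}. Section~\ref{sec:conclusion} mentions what remains open. The complete proofs are in Appendix~\ref{sec:proofs}.

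\subsection{Graph Laplacians: weights, expansions, and integral identities}
\label{sec:background}

Throughout, $\MC\subset\reals^p$ is a smooth compact submanifold of dimension $d\ge1$, without boundary and with the induced metric. We fix a point $X_0=x_0\in\MC$ and let $X,X_1,\dots,X_N$ be independent and uniformly distributed on $\MC$.

\subsubsection{The approximate transport plan}

For a regularisation parameter $\eps=\eps_N>0$, set
\begin{equation}
\label{eq:K}
K=K_{\eps,N}:=\left(\frac{d(d+2)\vol(\MC)}{2\,|S^{d-1}|}\,\frac{\eps}{N^2}\right)^{\frac{2}{d+2}} .
\end{equation}
The regularised transport plan for a cost $C$ has off-diagonal entries $\eps^{-1}[u_i+u_j-C_{ij}]_+$, where $u$ is a dual potential. \citet{zhang2023} replace $u$ by a constant of order $K$. This leads to
\begin{equation}
\label{eq:W}
\overline W_{0,j}:=\frac1\eps\big[aK-b\|X_0-X_j\|^2\big]_+,
\qquad
\Delta^{OT}g(X_0):=\sum_{j=0}^N\overline W_{0,j}\big(g(X_0)-g(X_j)\big).
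\end{equation}
Two conventions occur in their paper. The definition in their Section~1.2.5 has $(a,b)=(2,\frac12)$, whereas their Section~2.1.1 and the proof of the theorem compute with $(a,b)=(1,1)$. We allow any fixed $a,b>0$, so that both are covered.

\subsubsection{Proofs by local expansion}

Up to normalisation, \eqref{eq:W} is a graph Laplacian with Epanechnikov kernel and bandwidth $h=(aK/b)^{1/2}$. The standard analysis of such operators transfers the expectation to the tangent space. This is done either in normal coordinates \citep{belkin2005,gine2006,hein2007,bae2026} or by orthogonal projection \citep{coifman2006,belkin2012}. Non-smooth kernels such as ours are treated in normal coordinates by \citet{ting2010} and, for $C^3$ functions, by \citet{guerin2022}. These last two works obtain uniform almost sure convergence, under a bandwidth condition that is stronger than ours by a logarithm.

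These arguments share one difficulty. After rescaling, the linear term in the Taylor expansion of $g$ has size $1/h$, and it must be cancelled by the symmetry of a flat ball. The volume form and the kernel therefore have to be compared with their flat counterparts up to a relative error $o(h)$. Only then can the moments of the flat kernel be computed and assembled into a Laplacian.

\subsubsection{Integration by parts}

Applying Green's formula to a primitive of the kernel is the starting point of the point integral method \citep{li2017,shi2014}, and we borrow this step from there. It is the closest earlier argument that we know. \citet[Theorem~4.3]{shi2014} apply the formula to the test function itself. This leaves a residual, which they split into four terms and treat with local parametrisations and a further integration by parts. Their estimate is in $L^2(\MC)$, for $H^3$ functions and $C^2$ kernels.

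The same identity underlies the approximate mean curvature of \citet{buet2017}. \citet[Proposition~3.3]{buet2020} show by local expansion that this approximation stays consistent when the tangential part of a chord is replaced by twice the chord. A factor two of the same origin appears in Lemma~\ref{lem:radial} below.

\subsection{Contributions: from local moments to Green's formula}
\label{sec:contrib}

This paper:
\begin{itemize}
\item proves the convergence theorem for every $g\in C^2(\reals^p)$ under the original conditions $K\to0$ and $N/\eps\to0$, using the volume of small balls only to leading order;
\item corrects the multiplicative constant in the limit, and shows that the printed one is false;
\item shows by the same argument that the condition $N/\eps\to0$ cannot be weakened.
\end{itemize}

\subsubsection{Sketch of the argument}

Put $w(y)=[h^2-\|y-x_0\|^2]_+$. We apply Green's formula to an auxiliary function $v$ in place of $g$, much as one does in Stein's method. This function is a second-order Taylor polynomial of $g$ \emph{with its quadratic part halved}, so that its radial derivative reproduces the increment of $g$. With errors $o(h^{d+4})$ in the first and last steps,
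\begin{align*}
\expec\big[w(X)\big(g(X)-g(x_0)\big)\big]
&\approx \expec\big[w(X)\langle\nabla v(X),X-x_0\rangle\big]\\
&=\tfrac14\,\expec\big[w(X)^2\Delta v(X)\big]
\approx\tfrac18\,\Delta g(x_0)\,\expec\big[w(X)^2\big].
\end{align*}
The middle equality is exact on every manifold. It absorbs the large linear term, so there is no cancellation left to estimate. The remaining quantity $\expec[w(X)^2]$ also bounds the variance.

\section{Theoretical contributions}
\label{sec:theory}

We first fix notation and list the textbook facts that we use \citep[see, e.g.,][]{lee2018}. The symbols $D$ and $D^2$ denote the gradient and Hessian in $\reals^p$, while $\nabla$ and $\Delta=\operatorname{div}\nabla$ denote the gradient and the Laplace--Beltrami operator on $\MC$. Let $P_y$ and $P_y^\perp$ be the orthogonal projections onto the tangent and normal spaces at $y\in\MC$. Let $\mathfrak N(y)$ be the average of the second fundamental form $\mathbb I_y(\theta,\theta)$ over unit tangent vectors $\theta$. It is a normal vector, and $d\,\mathfrak N(y)$ is the trace of $\mathbb I_y$.

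For a function $\psi$ that is $C^2$ near $y$ in $\reals^p$, the chain rule along $d$ geodesics with orthonormal initial velocities gives
\begin{equation}
\label{eq:lap}
\nabla\psi(y)=P_yD\psi(y),\qquad
\Delta\psi(y)=\tr\big[D^2\psi(y)P_y\big]+d\,\langle D\psi(y),\mathfrak N(y)\rangle .
\end{equation}
Since $X$ is uniform, Green's formula reads
\begin{equation}
\label{eq:green}
\expec\big[\varphi(X)\Delta\psi(X)\big]=-\expec\langle\nabla\varphi(X),\nabla\psi(X)\rangle,
\qquad\varphi\in C^1(\MC),\ \psi\in C^2(\MC).
\end{equation}
Finally, $\MC$ is flat to first order: as $y\to x_0$ in $\MC$ and as $t\to0$,
\begin{equation}
\label{eq:flat}
P_y^\perp(y-x_0)=o(\|y-x_0\|),\qquad
\prob(\|X-x_0\|\le t)\sim\frac{|S^{d-1}|}{d\vol(\MC)}\,t^d .
\end{equation}
To see this, move $x_0$ to the origin and $T_{x_0}\MC$ to $\reals^d\times\{0\}$. Near the origin, $\MC$ is then a smooth graph $\{(z,f(z))\}$, where $f$ and its derivative vanish at $0$. The first claim holds because $f(z)=o(\|z\|)$ and $P_y\to P_0$. The second holds because the volume element of the graph tends to one, and the set $\{z:\|(z,f(z))\|\le t\}$ lies between the balls of radii $(1-o(1))t$ and $t$.

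\subsection{Increments as radial derivatives}

The first lemma provides the auxiliary function.

\begin{lemma}
\label{lem:radial}
For every $g\in C^2(\reals^p)$ there is a polynomial $v$ such that $\Delta v(x_0)=\frac12\Delta g(x_0)$ and
\[
g(y)-g(x_0)=\langle\nabla v(y),y-x_0\rangle+o(\|y-x_0\|^2)\qquad\text{as }y\to x_0\text{ in }\MC .
\]
\end{lemma}

Green's formula turns it into a statement about kernel averages.

\begin{lemma}
\label{lem:mean}
Let $g\in C^2(\reals^p)$, $w(y)=[h^2-\|y-x_0\|^2]_+$ and $m_h=\expec[w(X)^2]$. As $h\to0$,
\[
m_h\sim\frac{8\,|S^{d-1}|\,h^{d+4}}{d(d+2)(d+4)\vol(\MC)}
\qquad\text{and}\qquad
\frac{1}{m_h}\,\expec\big[w(X)\big(g(X)-g(x_0)\big)\big]\to\frac18\Delta g(x_0).
\]
\end{lemma}

\subsection{Convergence of the discrete operator}

The convergence theorem follows from Lemma~\ref{lem:mean} and the independence of the sample.

\begin{theorem}[\citealp{zhang2023}, with the constant corrected]
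\label{thm:main}
Let $g\in C^2(\reals^p)$ have gradient $L_0$ and Hessian $Q_0$ at $x_0$. Fix $a,b>0$ in \eqref{eq:W}, and set
\[
S_N:=-2(N+1)K_{\eps,N}^{-1}\,\Delta^{OT}g(X_0),\qquad \lambda:=b\,(a/b)^{(d+4)/2}.
\]
If $K_{\eps,N}\to0$ and $N/\eps\to0$ as $N\to\infty$, then
\begin{equation}
\label{eq:limit}
S_N\xrightarrow{L^2}\frac{\lambda}{d+4}\,\Delta g(x_0)
=\frac{2\lambda}{d+4}\left\{\frac d2\langle L_0,\mathfrak N(x_0)\rangle+\frac12\tr\big[Q_0P_{x_0}\big]\right\}.
\end{equation}
\end{theorem}

\begin{remark}[The constant]
\label{rmk:constant}
\citet{zhang2023} make two assumptions on the choice of ambient coordinates, which we do not need. In their coordinates $P_{x_0}=\operatorname{diag}(I_{d\times d},0)$, and their printed limit is the expression in braces in \eqref{eq:limit}. The factor in front of it equals $2/(d+4)$ for $(a,b)=(1,1)$ and $2^{d+4}/(d+4)$ for $(a,b)=(2,\frac12)$. Section~\ref{sec:sphere} shows that it cannot be omitted. The printed formula holds verbatim for $a=b=(d+4)/2$.

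The factor $2/(d+4)$ is lost when their moment formulas replace the weight $K-\|y-x_0\|^2$ by its central value $K$. The weight falls to zero across the ball, and indeed
\[
\int_0^1(1-t^2)\,t^{d+1}\diff t\Big/\int_0^1t^{d+1}\diff t=\frac{2}{d+4}.
\]
\end{remark}

\begin{remark}[Manifolds with boundary]
The proof applies unchanged at an interior point of a compact manifold with boundary. For small $h$ the function $w$ vanishes near the boundary, so Green's formula has no boundary term.
\end{remark}

\subsection{Optimality of the scaling}

The same argument gives the leading term of the variance. This is not needed for Theorem~\ref{thm:main}. For the Gaussian kernel, the corresponding fluctuations were described by \citet{gine2006}.

\begin{proposition}
\label{prop:var}
Let $g\in C^2(\reals^p)$. If $K_{\eps,N}\to0$ as $N\to\infty$, then
\[
\var S_N=\left(\frac{16\,a\lambda}{(d+4)(d+6)}\,\|\nabla g(x_0)\|^2+o(1)\right)\frac N\eps .
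\]
In particular, if $\nabla g(x_0)\ne0$, then \eqref{eq:limit} holds only if $N/\eps\to0$.
\end{proposition}

\section{Application: an exact computation on the sphere}
\label{sec:sphere}

We check the constant without using any of the results above. Let $\MC$ be the unit sphere in $\reals^3$ and $g(y)=\|y-x_0\|^2$. Then $L_0=0$ and $Q_0=2I$, so the limit printed by \citet{zhang2023} equals $2$. By \eqref{eq:K} we have $K^2=8\eps/N^2$, and the choice $\eps=N^{3/2}$ satisfies both scaling conditions.

By Archimedes' theorem, $\langle X,x_0\rangle$ is uniform on $[-1,1]$. Hence $g(X)=2-2\langle X,x_0\rangle$ is uniform on $[0,4]$. As soon as $aK/b\le4$,
\[
\expec S_N=\frac{2N(N+1)}{K\eps}\cdot\frac14\int_0^{aK/b}(aK-bt)\,t\diff t
=\frac{2a^3}{3b^2}\cdot\frac{N+1}{N}.
\]
This tends to $2/3$ for $(a,b)=(1,1)$ and to $64/3$ for $(a,b)=(2,\frac12)$, in agreement with \eqref{eq:limit}. Convergence in $L^2$ implies convergence of the means, so $S_N$ does not converge to $2$ in $L^2$ under either convention.

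\section{Conclusion and open questions}
\label{sec:conclusion}

Consistency of the approximate transport Laplacian follows from Taylor's formula in the ambient space, Green's formula and the first-order flatness of the manifold. Like the original theorem, Theorem~\ref{thm:main} concerns the plan with a constant potential, and it makes no claim about the exact empirical plan. For that plan the potential is random, and its gradient would enter Green's formula as an additional term. \citet{gonzalez2026} expand the potentials for smooth densities on Euclidean domains. It would be interesting to know whether their estimates have counterparts for samples on a manifold that are strong enough to control this term.

\appendix

\section{Proofs}
\label{sec:proofs}

We use the coordinates introduced after \eqref{eq:flat}, so that $x_0=0$ and $\MC$ is locally the graph of $f$.

\subsection{The convergence theorem}

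\begin{proof}[Proof of Lemma~\ref{lem:radial}]
The statement involves only the values of $g$ on $\MC$ near $0$. We may therefore replace $g(z,z')$ by $g(z,f(z))$, which is $C^2$ near $0$ and does not depend on the normal variable $z'$. After this replacement, $L:=Dg(0)$ is tangent to $\MC$ at $0$. With $Q:=D^2g(0)$, set
\[
v(y):=\langle L,y\rangle+\tfrac14\langle Qy,y\rangle .
\]
Since $\langle L,\mathfrak N(0)\rangle=0$, formula \eqref{eq:lap} gives $\Delta v(0)=\frac12\tr[QP_0]=\frac12\Delta g(0)$.

As $Dv(y)=L+\frac12Qy$, Taylor's formula says that $g(y)-g(0)=\langle Dv(y),y\rangle+o(\|y\|^2)$. For $y\in\MC$, split this inner product into its tangential and normal parts at $y$:
\[
\langle Dv(y),y\rangle=\langle\nabla v(y),y\rangle+\langle P_y^\perp Dv(y),P_y^\perp y\rangle .
\]
The map $y\mapsto P_y^\perp Dv(y)$ is smooth and vanishes at $0$, so it is $\Oh(\|y\|)$. By \eqref{eq:flat}, $P_y^\perp y=o(\|y\|)$. The last term is thus $o(\|y\|^2)$.
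\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mean}]
By Fubini's theorem and \eqref{eq:flat},
\[
m_h=\int_0^h4t(h^2-t^2)\,\prob(\|X\|\le t)\diff t
\sim\frac{|S^{d-1}|}{d\vol(\MC)}\cdot\frac{8\,h^{d+4}}{(d+2)(d+4)} .
\]
Take $v$ from Lemma~\ref{lem:radial}. The function $w^2$ is $C^1$, with $\nabla(w^2)(y)=-4w(y)P_yy$. Since $\nabla v$ is tangent, Green's formula \eqref{eq:green} gives
\[
\expec\big[w(X)\langle\nabla v(X),X\rangle\big]
=\tfrac14\,\expec\big[w(X)^2\Delta v(X)\big]
=\big(\tfrac18\Delta g(0)+o(1)\big)\,m_h ,
\]
where the last step uses the continuity of $\Delta v$ at $0$.

The weight $w(X)$ is at most $h^2$ and vanishes outside the event $\{\|X\|\le h\}$, which has probability $\Oh(h^d)$. On this event, $g(X)-g(0)$ and $\langle\nabla v(X),X\rangle$ differ by $o(h^2)$, uniformly. Replacing one by the other therefore changes the expectation by $o(h^{d+4})=o(m_h)$.
\end{proof}

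\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $h^2=aK/b$, which tends to $0$. The term $j=0$ in \eqref{eq:W} vanishes, so
\[
S_N=\alpha\sum_{j=1}^NY_j,\qquad
\alpha:=\frac{2b(N+1)}{K\eps},\qquad
Y_j:=w(X_j)\big(g(X_j)-g(0)\big),
\]
and the $Y_j$ are i.i.d. Substituting \eqref{eq:K} into the first part of Lemma~\ref{lem:mean}, we find
\begin{equation}
\label{eq:scales}
N\alpha\,m_h\to\frac{8\lambda}{d+4},\qquad\text{while}\qquad\alpha h^2=\frac{2a(N+1)}{\eps}.
\end{equation}

\noindent\underline{\textit{Step 1: Expectation.}} By the second part of Lemma~\ref{lem:mean},
\[
\expec S_N=N\alpha\,m_h\cdot\frac{\expec Y_1}{m_h}\to\frac{\lambda}{d+4}\,\Delta g(0).
\]

\noindent\underline{\textit{Step 2: Variance.}} Let $\Lambda$ bound $\|Dg\|$ on the unit ball. For $h\le1$ we have $|Y_1|\le\Lambda h\,w(X_1)$, hence
\[
\var S_N\le N\alpha^2\,\expec Y_1^2\le\Lambda^2\,(N\alpha\,m_h)(\alpha h^2)=\Oh(N/\eps)\to0 .
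\]
The two steps give convergence in $L^2$. The equality in \eqref{eq:limit} is \eqref{eq:lap}.
\end{proof}

\subsection{The leading term of the variance}

\begin{proof}[Proof of Proposition~\ref{prop:var}]
Keep the notation of the last proof, and note that \eqref{eq:scales} did not use $N/\eps\to0$. Let $v$ be given by Lemma~\ref{lem:radial} for the function $(g-g(0))^2$, so that $\Delta v(0)=\|\nabla g(0)\|^2$. We repeat the proof of Lemma~\ref{lem:mean} with $w^3$ in place of $w^2$. First,
\[
\expec\big[w(X)^3\big]=\int_0^h6t(h^2-t^2)^2\,\prob(\|X\|\le t)\diff t\sim\frac{6}{d+6}\,h^2m_h .
\]
Next, $\nabla(w^3)(y)=-6w(y)^2P_yy$, so Green's formula gives
\[
\expec Y_1^2=\tfrac16\,\expec\big[w(X)^3\Delta v(X)\big]+o(h^{d+6})
=\left(\frac{\|\nabla g(0)\|^2}{d+6}+o(1)\right)h^2m_h .
\]
As $(\expec Y_1)^2=\Oh(m_h^2)=o(h^2m_h)$, the same expansion holds for $\var Y_1$. Multiplying by $N\alpha^2$ and using \eqref{eq:scales} proves the formula. The last assertion follows because convergence to a constant in $L^2$ forces $\var S_N\to0$.
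\end{proof}

\end{document}
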